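# Is there a junction-tree theorem for planning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal and maximum-a-posteriori inference are easy on factor graphs of small treewidth. Lázaro-Gredilla, Ku, Murphy and George showed that planning is a further type of inference, on a factor graph that does not contain the policy. Is it easy on the same graphs? We show that the answer depends on the smoothing parameter $\epsilon$ of their variational problem, which is the product of the risk parameter and the policy-entropy coefficient. Without smoothing, planning is PSPACE-hard to approximate even on trees with binary variables. With smoothing, the optimal value and a fully reactive policy can be approximated in time $\exp(\tilde O(\tau/\epsilon))$ at treewidth $\tau$, for any horizon and any strength of interaction. Under the randomized exponential time hypothesis, $\tau/\epsilon$ cannot be replaced by a smaller power of itself. For fixed $\tau$, $\epsilon$ and number of stages, we give a fully polynomial randomized approximation scheme. Both algorithms apply to every positive weighting of the sequential entropy terms.

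## 1 Introduction

The junction-tree theorem says that marginal and maximum-a-posteriori (MAP) inference take time exponential only in the treewidth (Lauritzen and Spiegelhalter, 1988). Its simplest case, exactness on trees, is the usual justification for belief propagation.

Lázaro-Gredilla et al. (2024) identified planning as a type of inference that differs from these only in the weights of its entropy terms. From this they derived value belief propagation (VBP). Their factor graph holds only dynamics and rewards, so it can be sparse even when the optimal policy depends on every entity. They give no guarantee of accuracy for factored models. Exact elimination does not supply one efficiently, because it must run backward in time: removing the final action at the center of a star already couples all the leaves.

In this work we prove an approximate junction-tree theorem for all types of inference whose weights lie in $[\epsilon,1]$. These include the smoothed planning objective that VBP targets. Up to logarithmic factors in the exponent, the cost is that of marginal inference on a graph whose treewidth is $1/\epsilon$ times larger. We also prove that this factor is necessary, and that unsmoothed planning is hard on trees. Smoothing was introduced to keep the VBP messages well defined, and it turns out to determine the complexity of the problem.

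## 2 Background

### 2.1 Factor graphs, planning problems and notation

Let $z_1,\dots,z_n$, with $n\ge2$, be discrete variables listed in temporal order. Let $f(z)=\prod_c\psi_c(z_c)$ be a product of nonnegative rational tables, not identically zero. The input includes a tree decomposition: a tree of *bags* of variables in which every scope lies in some bag, and the bags containing any one variable are connected. It need not respect the temporal order.

We write $S\ge2$ for a bound on the number of joint values of a bag. For treewidth $\tau$ and $N_s$ values per variable, one can take $S=N_s^{\tau+1}$. The bit length of the input is $|f|$.

In a *planning problem*, each variable is a state or an action. Each state variable has a factor giving its distribution conditional on some earlier variables. The other factors are $\exp(\lambda R_c)$, where the $R_c$ are rewards with sum $R$, and $\lambda>0$ is the risk parameter. An action may depend on all earlier variables. A factored Markov decision process (MDP), unrolled in time, has this form.

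### 2.2 Variational inference with weighted entropies

A *type of inference* is a vector of rational weights $w_t\in[0,1]$. Its quantity of interest is

$$F_w=\max_q\ \langle\log f\rangle_q+\sum_{t=1}^n w_t\,H_q(z_t\mid z_1,\dots,z_{t-1}).\tag{1}$$

A *stage* is a maximal run of consecutive variables of equal weight.

A *history* $h$ assigns values to $z_1,\dots,z_{t-1}$ for some $t$, and $hv$ extends it by $z_t=v$. For a nonnegative function $U$ on histories, define

$$(\mathcal BU)(h)=\Big(\sum_vU(hv)^{1/w_t}\Big)^{w_t},$$

read as a maximum if $w_t=0$. Let $W=f$ on complete histories and $W=\mathcal BW$ elsewhere. Then $F_w=\log W(\emptyset)$ (Liu and Ihler, 2011). Backward induction gives two properties.

- **(P1)** $W(h)$ is monotone, homogeneous and subadditive in $f$. Subadditivity is Minkowski's inequality, since $1/w_t\ge1$. Also, $\max f\le W(\emptyset)\le\sum f$.
- **(P2)** If $f=f_1f_2$ with $f_1,f_2$ depending on disjoint sets of variables, then $W=W_1W_2$, however the two sets are interleaved in time.

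For a family of conditional distributions $q(v|h)$, define $Z_q=f$ on complete histories and

$$Z_q(h)=\sum_v q(v|h)^{1-w_t}Z_q(hv).\tag{2}$$

Hölder's inequality gives $Z_q\le\mathcal BZ_q$, and hence $Z_q\le W$. When $f$ and the weights are positive, equality holds for

$$q^*(v|h)=\big(W(hv)/W(h)\big)^{1/w_t}.\tag{3}$$

*Planning with smoothing $\epsilon$* puts weight $1$ on states and $\epsilon$ on actions. Then (2) involves only the conditionals of the actions, which form a policy $\pi$. With $\alpha=\epsilon/\lambda$,

$$Z_\pi(\emptyset)=\big\langle\exp\big(\lambda[R-\alpha\log\pi]\big)\big\rangle_{P\pi}.$$

Thus $F_w/\lambda$ is the maximum-entropy utility $F^{\mathrm{MERL}}_\lambda$ of Lázaro-Gredilla et al. (2024). The case $\epsilon=0$ is their planning inference, and $\epsilon=1$ is marginal inference.

## 3 Methods

In this section we present two algorithms. One handles any horizon, and the other runs in polynomial time when the number of stages is bounded. Table 1 places them beside the known results.

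**Table 1:** Approximating $F_w$ to additive error $\delta$ when $S$ is bounded.

| Type of inference | Weights | Complexity |
|---|---|---|
| Marginal | all $1$ | exact, polynomial |
| MAP | all $0$ | exact, polynomial |
| Marginal MAP | $0$, then $1$ | polynomial (de Campos, 2010) |
| Smoothed, bounded stages | any in $[\epsilon,1]$, $\epsilon$ fixed | **polynomial** (Theorem 2) |
| Smoothed, any horizon | any in $[\epsilon,1]$, $\epsilon$ fixed | **quasi-polynomial** (Theorem 1) |
| Planning, one reaction | $0$, then $1$, then $0$ | **NP-hard** (Theorem 3) |
| Planning | alternating $1$ and $0$ | **PSPACE-hard** (Theorem 3) |

An algorithm *solves the problem to accuracy* $\delta\in(0,1]$ if, with probability at least $3/4$, it returns both a number within $\delta$ of $F_w$ and a subroutine for conditionals $q(\cdot|h)$ with $\log Z_q(\emptyset)\ge F_w-\delta$. For planning, this subroutine is a near-optimal reactive policy. Our time bounds also cover each call to it.

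### 3.1 Inference with any horizon

**Theorem 1 (Junction-tree theorem).** *Suppose $0<\epsilon\le w_t\le1$ for all $t$. Put $G=2+\log S$ and $D=\min\{nG/\epsilon,\ e^{G/\epsilon}\}$. The problem can be solved to accuracy $\delta$ in time*

$$|f|^{O(1)}\Big(\frac{nS}{\epsilon\delta}\Big)^{O\left(\epsilon^{-1}[\log n\,\log D+\log(1/\delta)]\right)}.$$

*This is $|f|^{O(1)}\exp(\tilde O(\epsilon^{-1}\log S))$, where $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$, $1/\delta$ and $\log S$. For fixed $S$ and $\epsilon$ it is $|f|^{O(1)}(n/\delta)^{O(\log(n/\delta))}$.*

The proof is in Appendix A. It conditions on a bag that separates the graph. For each value of the bag, the values of the two sides multiply, by (P2). By (P1), the largest such product is within a factor $S$ of $W$.

Used recursively, this approximation could lose $\log S$ at every separator. We therefore repair the loss after each cut, by expectation-maximization (EM) over the policy. The divergence from the optimum contracts by $1-\epsilon$ per iteration, whatever the horizon. Each iteration is a marginal inference problem with dense policy factors, but the crude approximation guides a particle method well enough to solve it.

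### 3.2 Inference with a bounded number of stages

**Theorem 2 (Polynomial time).** *Suppose $0<\epsilon\le w_t\le1$ for all $t$, and that there are $k$ stages. The problem can be solved to accuracy $\delta$ in time*

$$|f|^{O(1)}\big(nS^{1/\epsilon}/\delta\big)^{O(k)}.$$

See Appendix B for the proof. For fixed $k$, $\epsilon$ and treewidth, this is a fully polynomial randomized approximation scheme for $e^{F_w}$, even with unbounded alphabets.

The algorithm is variable elimination in the order given by the tree decomposition. Each message is a scenario tree of depth $k$ with an ordinary sum-product message at every leaf. The scenario tree records the temporal order, so the elimination order is free to ignore it. Random thinning keeps the messages small.

### 3.3 Factored MDPs

Consider an MDP in which each entity has its own action, as in the graph-based MDPs of Cheng et al. (2013). Both the state space and the joint action space are exponentially large. In the *entity graph*, two entities are adjacent if their states or actions occur in a common transition or reward table.

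**Corollary.** *Suppose the entity graph has treewidth $\tau$, and states and actions take boundedly many values. Suppose each entity acts or is updated in at most $u$ prescribed steps, and keeps its value otherwise. Then planning with smoothing $\epsilon$, over all centralized policies, takes quasi-polynomial time for any horizon if $u$, $\tau$ and $1/\epsilon$ are polylogarithmic. It takes polynomial time if the horizon, $\tau$ and $\epsilon$ are fixed.*

To see this, identify deterministic copies of a variable, which leaves $W(\emptyset)$ unchanged. Then replace each entity in a bag by its at most $2u+1$ variables. This gives $\log S=O(u(\tau+1))$, and horizon $T$ gives at most $2T$ stages.

## 4 The different types of inference and their tractability on trees

### 4.1 Reacting is hard

**Theorem 3 (Hardness on trees).** *Fix $\gamma\in(0,1)$. Consider planning problems on $n$ binary variables whose factor graph is a tree, whose factors have at most four arguments, and whose reward factors lie in $[1/4,2]$. For smoothing $0\le\epsilon\le n^{-\gamma}$, approximating $F_w$ within $n^{1-\gamma}$ is PSPACE-hard. It is NP-hard with only three stages: actions, states, actions.*

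See Appendix C for the proof. On these graphs marginal and MAP inference are exact in polynomial time, and marginal MAP has a fully polynomial approximation scheme. In a flat MDP planning is easier than marginal MAP, so the comparison is reversed here.

Theorems 1 and 3 locate the transition. For bounded $S$, smoothing $\epsilon=n^{-o(1)}$ permits time $|f|^{O(1)}\exp(n^{o(1)})$ at inverse-polynomial accuracy. Smoothing $\epsilon=n^{-\Omega(1)}$ is PSPACE-hard.

### 4.2 The smoothing sets the exponent

The randomized exponential time hypothesis (ETH) asserts that no randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Theorem 4 (Optimality of the exponent).** *Assume randomized ETH. There is a constant $\delta_0>0$ such that, for every $\gamma>0$, no randomized algorithm approximates $F_w$ within $\delta_0$ in time*

$$|f|^{O(1)}\exp\big((\epsilon^{-1}\log S)^{1-\gamma}\big).$$

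*For each fixed $\beta\in[0,1]$, this holds already on two-stage planning problems, indexed by $M$, with $\log S=\Theta(M^\beta\log M)$ and $1/\epsilon=\Theta(M^{1-\beta})$.*

See Appendix D for the proof. The freedom in $\beta$ shows that width and inverse smoothing must multiply in the exponent.

### 4.3 The Bethe approximation is not exact on trees

**Proposition 5.** *For each $0<\epsilon<1$ there are tree-structured factored MDPs with $N$ entities on which the maximum of the smoothed Bethe objective of VBP, multiplied by $\lambda$, exceeds $F_w$ by $\Omega(N)$.*

The calculation is in Appendix E. Even a perfect optimizer for the VBP objective would therefore not yield Theorems 1 and 2.

## 5 Related work

Liu and Ihler (2011) relate weighted entropies to nested power sums and use them for upper bounds. Exact evaluation is exponential in a width constrained by the temporal order, as for influence diagrams (Jensen et al., 1994) and marginal MAP (Park and Darwiche, 2004). That width can be linear in $n$ on a tree.

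The closest approximation schemes are those of de Campos (2010) for marginal MAP and Mauá et al. (2012) for influence diagrams. The first has no reactive decisions. The second requires each decision to share a bag with everything it observes, so bounded width means boundedly many observations. Our policies observe the whole past, and those observations do not count toward the width. Approximate linear programming (Guestrin et al., 2003) exploits width too, but its accuracy depends on a chosen basis. Simulation methods (Kearns et al., 2002; Grill et al., 2019; Meunier et al., 2025) need no graph structure, but their bounds are not polynomial in the effective horizon.

Theorem 1 builds on recursive conditioning (Darwiche, 2001) and on EM for policies (Toussaint and Storkey, 2006). The convergence proof follows the divergence argument of Arimoto (1972), and its linear rate is an instance of relative strong convexity (Lu et al., 2018). Refining crude counts into accurate ones is an idea of Sinclair and Jerrum (1989). Particle variance bounds like the one we use appear in Cérou et al. (2011).

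The thinning in Theorem 2 is sensitivity sampling (Karp and Luby, 1983; Langberg and Schulman, 2010). Related schemes count the words of an automaton (Arenas et al., 2021) and estimate total variation between tree automata by domain reduction (Bhattacharyya et al., 2026). Those problems have a single nonlinearity inside a sum, whereas ours are nested.

Atserias and Oliva (2014) prove that quantified Boolean formulas of bounded width are PSPACE-complete. Read as a planning problem, such a formula can have an exponentially small gap, so this does not directly give Theorem 3. Our reduction uses an expected maximum, a source of NP-hardness in Mehta et al. (2020) and Pla et al. (2025). Theorem 4 adapts the naive Bayes reduction of de Campos (2010).

## 6 Discussion

Leaving the policy out of the factor graph has a provable computational benefit, provided the entropy weights are not too small. The benefit depends on the treewidth of the unrolled graph, which is large if one action drives many entities over many steps. The constants in our exponents are also large, and we make no claim of practical efficiency. We do not know whether Theorem 1 can be made polynomial for fixed $S$ and $\epsilon$.

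## References

- Arenas, M., Croquevielle, L. A., Jayaram, R., Riveros, C. (2021). #NFA admits an FPRAS. *J. ACM* 68(6).
- Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory* 18(1).
- Atserias, A., Oliva, S. (2014). Bounded-width QBF is PSPACE-complete. *JCSS* 80(7).
- Bhattacharyya, A., Cormode, G., Fu, Y., Meel, K. S. (2026). Total variation distance estimation through domain reduction. arXiv:2609.18707.
- Cérou, F., Del Moral, P., Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. IHP Probab. Stat.* 47(3).
- Cheng, Q., Liu, Q., Chen, F., Ihler, A. (2013). Variational planning for graph-based MDPs. *NIPS*.
- Darwiche, A. (2001). Recursive conditioning. *Artif. Intell.* 126.
- de Campos, C. P. (2010). New results for the MAP problem in Bayesian networks. arXiv:1007.3884.
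- Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54(3).
- Grill, J.-B., Domingues, O. D., Ménard, P., Munos, R., Valko, M. (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.
- Guestrin, C., Koller, D., Parr, R., Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. *JAIR* 19.
- Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS* 63(4).
- Jensen, F., Jensen, F. V., Dittmer, S. L. (1994). From influence diagrams to junction trees. *UAI*.
- Karp, R. M., Luby, M. (1983). Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*.
- Kearns, M., Mansour, Y., Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.
- Langberg, M., Schulman, L. J. (2010). Universal ε-approximators for integrals. *SODA*.
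- Lauritzen, S. L., Spiegelhalter, D. J. (1988). Local computations with probabilities on graphical structures and their application to expert systems. *JRSS B* 50(2).
- Lázaro-Gredilla, M., Ku, L. Y., Murphy, K. P., George, D. (2024). What type of inference is planning? *NeurIPS*. arXiv:2406.17863.
- Liu, Q., Ihler, A. (2011). Bounding the partition function using Hölder's inequality. *ICML*.
- Lu, H., Freund, R. M., Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28(1).
- Mauá, D. D., de Campos, C. P., Zaffalon, M. (2012). The complexity of approximately solving influence diagrams. *UAI*.
- Mehta, A., Nadav, U., Psomas, A., Rubinstein, A. (2020). Hitting the high notes: subset selection for maximizing expected order statistics. *NeurIPS*.
- Meunier, M., Reisinger, C., Zhang, Y. (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
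- Park, J. D., Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *JAIR* 21.
- Pla, C., Richard, H., Abeille, M., Merlis, N., Perchet, V. (2025). On the hardness of reinforcement learning with transition look-ahead. arXiv:2510.19372.
- Shamir, A. (1992). IP = PSPACE. *J. ACM* 39(4).
- Sinclair, A., Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.* 82(1).
- Toussaint, M., Storkey, A. (2006). Probabilistic inference for solving discrete and continuous state Markov decision processes. *ICML*.

## A Proof of the junction-tree theorem

Two conventions apply here and in Appendix B.

First, we may assume $f>0$. Scale all tables into $[0,1]$ and replace their zeros by $\theta$. This changes $W(\emptyset)$ and every $Z_q(\emptyset)$ by at most $S^n\theta$. Since $W(\emptyset)\ge\max f\ge2^{-\mathrm{poly}(|f|)}$, a $\theta$ with polynomially many bits makes the change negligible.

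Second, we count sums, products, quotients and powers as single operations. The algorithms never subtract, so floating-point numbers with polynomially many bits suffice.

Call $U\ge0$ a *subsolution* if $U=f$ on complete histories and $U\le\mathcal BU$ elsewhere. Then $U\le W$. The *gap* of a positive subsolution is $\max_h\log(W(h)/U(h))$.

### A.1 Joining two sides of a separator

Let $B$ be a bag. Partition the other variables into sets $A_1,A_2$ such that no factor meets both. For each value $s$ of $z_B$, write $f=f_1^s(z_{A_1})f_2^s(z_{A_2})$ on $\{z_B=s\}$. Let $h_i$ be the restriction of $h$ to $A_i$.

**Lemma A.1.** *If each $U_i^s$ is a subsolution for $f_i^s$ with gap at most $1$, then*

$$U(h)=\max_{s\text{ consistent with }h}U_1^s(h_1)\,U_2^s(h_2)$$

*is a subsolution for $f$ with gap at most $G=2+\log S$.*

*Proof.* Let $U^s(h)$ and $W^s(h)$ equal $U_1^s(h_1)U_2^s(h_2)$ and $W_1^s(h_1)W_2^s(h_2)$ if $h$ is consistent with $s$, and zero otherwise.

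At a variable of $A_i$, only the $i$-th term of each product changes. At a variable of $B$, a consistent history has exactly one consistent extension, with the same value. Hence $U^s\le\mathcal BU^s$, and $W^s$ is the value function of $f\cdot\mathbf 1[z_B=s]$.

Monotonicity of $\mathcal B$ gives $U=\max_sU^s\le\mathcal BU$, and $U=f$ on complete histories. By (P1), $W\le\sum_sW^s\le Se^2U$. ∎

### A.2 Convergence of EM

For positive conditionals $q$, define the EM update

$$q^+(v|h)=q(v|h)^{1-w_t}Z_q(hv)/Z_q(h).$$

Write $q_t=q(z_t|z_{<t})$. Let $D_h(q)$ be the divergence $\mathrm{KL}(q^*\|q)$ between the laws of the completion of $h$. Below, sums and products over $t$ range over the variables that $h$ leaves unassigned.

**Lemma A.2.** *For every $h$, we have $Z_{q^+}(h)\ge Z_q(h)$ and*

$$D_h(q^+)+\log\frac{W(h)}{Z_q(h)}\le(1-\epsilon)D_h(q).\tag{4}$$

*Proof.* Telescoping the definitions along a completion $z$ of $h$ gives

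$$\prod_tq_t^+=\frac{f(z)}{Z_q(h)}\prod_tq_t^{1-w_t},\qquad f(z)=W(h)\prod_t(q_t^*)^{w_t}.$$

Therefore

$$\sum_t\log\frac{q_t^*}{q_t^+}+\log\frac{W(h)}{Z_q(h)}=\sum_t(1-w_t)\log\frac{q_t^*}{q_t}.$$

Average under $q^*$. The numbers $\langle\log(q_t^*/q_t)\rangle_{q^*}$ are nonnegative and sum to $D_h(q)$, which proves (4).

The first telescoping identity and Jensen's inequality give

$$\frac{Z_{q^+}(h)}{Z_q(h)}=\Big\langle\prod_t(q_t^+/q_t)^{1-w_t}\Big\rangle_{q^+}\ge\exp\sum_t(1-w_t)\big\langle\log(q_t^+/q_t)\big\rangle_{q^+}\ge1.\qquad∎$$

**Lemma A.3.** *Let $U$ be a subsolution with gap at most $G$, and put $q^{(0)}(v|h)=(U(hv)/\mathcal BU(h))^{1/w_t}$. Then $Z_{q^{(0)}}\ge U$, and $D_h(q^{(0)})\le D$ for every $h$.*

*Proof.* The first claim follows by induction from

$$\sum_vq^{(0)}(v|h)^{1-w_t}U(hv)=\mathcal BU(h)\ge U(h).$$

Put $u=\log(W/U)$ and $d=\log(\mathcal BU/U)$. Then $0\le d\le u\le G$, and $u=0$ on complete histories. At any incomplete history $g$,

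$$w_t\log\frac{q^*(v|g)}{q^{(0)}(v|g)}=u(gv)-u(g)+d(g).$$

Sum along a completion of $h$ and average under $q^*$. Since $w_t\ge\epsilon$,

$$\epsilon D_h(q^{(0)})\le\Big\langle\sum_td(z_{<t})\Big\rangle_{q^*}\le nG.\tag{5}$$

For the other bound, (3) gives $\sum_vq^*(v|g)e^{-u(gv)/w_t}=e^{(d(g)-u(g))/w_t}$. Jensen's inequality for the power $w_t/\epsilon\ge1$ yields

$$\sum_vq^*(v|g)e^{-u(gv)/\epsilon}\ge e^{(d(g)-u(g))/\epsilon}\ge e^{-u(g)/\epsilon}+e^{-G/\epsilon}\,d(g)/\epsilon.$$

The quantity $e^{-u/\epsilon}$ stays in $[0,1]$. Telescoping therefore bounds the middle term of (5) by $\epsilon e^{G/\epsilon}$. ∎

### A.3 Estimating one iteration

**Lemma A.4.** *Suppose $U/e\le Z_q\le e^GU$ at all histories, and let $0<\eta\le1$. For any $h$, we can estimate $Z_q(h)$ within a factor $e^{\pm\eta}$, with failure probability $\xi$, using $O(n^2Se^G\eta^{-2}\log(2/\xi))$ evaluations of $U$, $q$ and $f$.*

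*Proof.* Start with one particle at $h$, of mass $1$. Repeat the following until the particles are complete histories.

1. Replace each particle $g$ of mass $\mu$ by its extensions $gv$, with masses $\mu\,q(v|g)^{1-w_t}$.
2. Let $\Sigma$ be the sum of mass times $U$ over these extensions. Draw $m$ of them independently, with probabilities proportional to mass times $U$. Give each drawn history $g'$ the mass $\Sigma/(mU(g'))$.

Let $X$ be the sum of mass times $Z_q$ over the particles. Initially $X=Z_q(h)$. At the end $X$ is computable, because $Z_q=f$ there.

Step 1 preserves $X$, by (2). Step 2 replaces $X$ by $X'$, which is $\Sigma$ times the average of $m$ independent copies of $Y=Z_q/U\in[1/e,e^G]$. Given the past, $\Sigma\langle Y\rangle=X$ and $\langle Y^2\rangle\le e^{G+1}\langle Y\rangle^2$. Thus

$$\langle X'\rangle=X,\qquad\langle X'^2\rangle\le X^2(1+e^{G+1}/m).$$

The final estimate is unbiased, with relative variance at most $\exp(ne^{G+1}/m)-1$. Take $m=O(ne^G/\eta^2)$, apply Chebyshev's inequality, and return the median of $O(\log(2/\xi))$ runs. Each variable has at most $S$ values, which gives the count. ∎

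### A.4 Reducing the gap

Suppose we can evaluate a subsolution $U$ of gap at most $G$. We construct one of gap at most $\delta$. Put

$$K=\lceil\epsilon^{-1}\log(4D/\delta)\rceil,\qquad\eta=\frac{\epsilon\delta}{8nK}.$$

Start from $q^{(0)}$ of Lemma A.3. For $j=0,\dots,K$, let $\hat Z_j$ be the estimate of $Z_{q^{(j)}}$ from Lemma A.4, which is exact on complete histories. For $j<K$ set

$$q^{(j+1)}(v|h)\propto q^{(j)}(v|h)^{1-w_t}\hat Z_j(hv).$$

If $\hat Z_j$ is accurate everywhere, each conditional of $q^{(j+1)}$ is at least $e^{-2\eta}$ times that of $(q^{(j)})^+$. Lemma A.2 then gives

$$Z_{q^{(j+1)}}\ge e^{-2n\eta}Z_{q^{(j)}},\qquad D_h(q^{(j+1)})\le(1-\epsilon)D_h(q^{(j)})+2n\eta.$$

Since $2n\eta K\le1$, the first inequality maintains $U/e\le Z_{q^{(j)}}\le W\le e^GU$. So Lemma A.4 applies at every iteration. The second inequality, together with (4), gives

$$\log\frac{W(h)}{Z_{q^{(K)}}(h)}\le D_h(q^{(K)})\le(1-\epsilon)^KD+\frac{2n\eta}{\epsilon}\le\frac\delta2.\tag{6}$$

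Let $\ell(h)$ count the variables that $h$ leaves unassigned, and output

$$U'(h)=e^{-2\eta\ell(h)}\hat Z_K(h).$$

From $Z_q\le\mathcal BZ_q$ we get $\hat Z_K\le e^{2\eta}\mathcal B\hat Z_K$, so $U'$ is a subsolution. Its gap is at most $\delta/2+(2n+1)\eta\le\delta$.

### A.5 The recursion

Any tree decomposition on $n'$ variables has a bag whose removal leaves components of size at most $n'/2$. These can be grouped into two sets $A_1,A_2$ of size at most $2n'/3$. The decomposition restricts to each set without increasing $S$.

Recursively obtain subsolutions of gap at most $1$ for all the $f_i^s$. A problem with no variables is a constant. Join the subsolutions by Lemma A.1 and reduce the gap as in Section A.4. Use accuracy $1$ in subproblems and accuracy $\delta$ at the top. The top level returns $\log U'(\emptyset)$ and $q^{(K)}$, which satisfy the requirements by (6) and the gap bound.

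All functions are evaluated on demand. Each estimate uses fresh randomness and is stored on first use. This is equivalent to fixing in advance an independent random tape for every triple of subproblem, iteration and history. There are at most $\mathrm{poly}(n,K)\,S^{2n}$ triples.

Order the triples with subproblems before their parents, and then by iteration. If all earlier estimates are accurate, the next fails with probability at most $\xi$. A choice with $\log(1/\xi)=O(n\log S+\log K)$ makes them all accurate with probability at least $3/4$.

Each evaluation makes $(nS/\epsilon\delta)^{O(1)}$ calls to earlier iterations or to child subproblems. There are $O(\log n)$ levels of separators. Each adds nesting depth $O(\epsilon^{-1}\log D)$, and the top adds a further $O(\epsilon^{-1}\log(1/\delta))$. Raising the number of calls to the total depth proves Theorem 1. ∎

## B Proof of the polynomial bound

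Let $\omega_1,\dots,\omega_k$ be the weights of the stages.

### B.1 Scenario trees as messages

A *scenario tree* with scope $B$ is a rooted tree whose leaves all have depth $k$. Each leaf is labeled by a nonnegative function of $z_B$. When the labels are numbers, the *norm* of a leaf is its label. The norm of a node at depth $j-1$ is the $\ell_{1/\omega_j}$ norm of its children's norms.

The nodes of the *product* of two trees are the pairs of nodes of equal depth, and labels multiply. *Summing out* a variable means doing so in every label. The *value* of a collection of trees is the root norm of their product after all variables are summed out.

Merge factors within bags so that at most $n$ remain. Represent each factor by a single path labeled with that factor. Represent each variable $z_t$ of stage $j$ by a tree that branches only between depths $j-1$ and $j$. It has one leaf for each value $v$, labeled $\mathbf 1[z_t=v]$.

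The leaves of the product of these trees correspond to complete assignments. After summing out, the leaf of $z$ has label $f(z)$. The value of the collection is therefore $W(\emptyset)$.

The value is unchanged if we multiply two trees, or sum out a variable that occurs in only one scope. So we can run variable elimination along the tree decomposition. It uses fewer than $2n$ products, and every scope has at most $S$ joint values. After each product we thin the result so that every node has at most $m$ children, where $m\ge S$ is chosen below.

### B.2 Thinning

We thin one depth at a time, for $j=k,\dots,1$. Put $p=1/\omega_j$. For a node $c$ and a value $s$ of the scope, let $N_c(s)$ be the norm of $c$ when all labels are evaluated at $s$.

Let $a$ be a node at depth $j-1$, so that $N_a(s)^p=\sum_cN_c(s)^p$ over its children $c$. Let $J=\{s:N_a(s)>0\}$. If $J$ is empty, keep any one child. Otherwise draw $m$ children independently from

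$$\nu_c=\frac1{|J|}\sum_{s\in J}\frac{N_c(s)^p}{N_a(s)^p}.$$

The drawn copies become the children of $a$. Multiply all labels below a copy of $c$ by $(m\nu_c)^{-1/p}$.

For the analysis only, let $\mathcal C$ be the product of all the other current trees, with variables outside the scope summed out. The value of the collection is the norm of the product of our tree with $\mathcal C$, with labels summed over $s$. For a node $b$ of $\mathcal C$ at depth $j$, let $A(c,b)$ be the norm of the pair $(c,b)$.

At a fixed $s$, that pair has norm $N_c(s)N_b(s)$. Monotonicity and Minkowski's inequality give

$$\max_sN_c(s)N_b(s)\le A(c,b)\le\sum_sN_c(s)N_b(s).$$

Consequently

$$A(c,b)^p\le S^{p-1}\sum_sN_c(s)^pN_b(s)^p\le S^p\nu_c\max_sN_a(s)^pN_b(s)^p\le S^p\nu_c\sum_{c'}A(c',b)^p.\tag{7}$$

Thinning replaces $\sum_cA(c,b)^p$ by an average of $m$ independent terms with that mean. By (7), each term is at most $S^{1/\epsilon}$ times the mean. Conditional on the past, Chernoff's bound shows that the relative error exceeds $\eta$ with probability at most $2\exp(-m\eta^2/(3S^{1/\epsilon}))$.

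Suppose no such error occurs for any pair $(a,b)$. Summing over the children $b$ of each node of $\mathcal C$ shows that every norm at depth $j-1$ of the product changes by a factor in $[1-\eta,1+\eta]$. By monotonicity and homogeneity, so does the value.

### B.3 Accuracy and cost

There are at most $2kn$ thinning steps, and each has at most $m^{2kn}$ pairs $(a,b)$. Take

$$\eta=\frac{\delta}{4kn},\qquad m=\big\lceil CknS^{1/\epsilon}/\eta^2\big\rceil^2,$$

with $C$ a large constant. A union bound shows that, with probability at least $3/4$, the final value is within a factor $e^{\pm\delta}$ of $W(\emptyset)$. Every tree that we construct has at most $m^{2k}$ leaves, which gives the stated time.

For the conditionals, estimate $W(h)$ on demand by running this algorithm with $h$ clamped, at accuracy $\epsilon\delta/(2n)$. Store the median $\hat W(h)$ of $O(n\log S)$ runs. All histories are then accurate simultaneously with probability at least $3/4$. Put $q(v|h)\propto\hat W(hv)^{1/w_t}$. Each conditional is at least $e^{-\delta/n}q^*(v|h)$, so $Z_q(\emptyset)\ge e^{-\delta}W(\emptyset)$. ∎

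## C Proof that planning is hard on trees

Consider a 3-CNF formula with $M$ clauses, each on three distinct variables. Its variables $y_1,y_2,\dots$ are set in order, each by a player or by a fair coin, and each occurs in some clause. Let $\phi(y)$ count the violated clauses.

It is PSPACE-hard to distinguish whether some strategy has $\phi=0$ surely, or every strategy has $\langle\phi\rangle\ge1/2$. Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $1/2$ (Shamir, 1992). Encode its acceptance test in 3-CNF, and let the player set the auxiliary variables last. With no coins, the same question is 3-SAT.

### C.1 Encoding the formula in an expected maximum

List the pairs of a clause and a pattern $\sigma\in\{0,1\}^3$ as $j=1,\dots,8M$. Let $A_j(y)$ count the variables of that clause on which $y$ agrees with that pattern. Put $\theta=1-1/(48M)$, so that $\theta^{24M}\ge1/2$.

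For single bits $y$ and $b$,

$$(1-\theta^2)\mathbf 1[y\ne b]=\theta^{\mathbf 1[y=b]}-\theta\cdot\theta^{\mathbf 1[y=1-b]},\qquad\theta^{\mathbf 1[y=0]}+\theta^{\mathbf 1[y=1]}=1+\theta.$$

Multiply each identity over the three variables of a clause, and sum over clauses. This gives explicit coefficients $\beta_j\in[-1,1]$ with

$$\sum_j(1+\beta_j)\theta^{A_j(y)}=(1-\theta^2)^3\phi(y)+M(1+\theta)^3.\tag{8}$$

Define

$$g_j=\frac{(1+\beta_j)\,\theta^{-3(j-1)}}{32M},\qquad B_j=1+\sum_{i\ge j}g_i.$$

Then $2\ge B_1\ge\dots\ge B_{8M+1}=1$.

For each $j$ and each variable of its clause, create two *options*. One has prize $B_j$ and is *eligible* if the variable agrees with the pattern. The other has prize $B_{j+1}$ and is eligible if it disagrees. Each option is *open* with probability $1-\theta$, according to its own coin.

Consider the best prize among the open eligible options, taken to be $1$ if there are none. Order the options by $j$, with the three agreeing options first for each $j$. The best prize is $1+\sum_jg_j\mathbf 1[E_j]$, where $E_j$ is the event that some open eligible option occurs no later than the agreeing options of $j$. That prefix contains exactly $3(j-1)+A_j(y)$ eligible options. By (8), the expected best prize given $y$ is

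$$1+\sum_jg_j\big(1-\theta^{3(j-1)+A_j(y)}\big)=C-\mu\,\phi(y),\tag{9}$$

where $C\le2$ is explicit and $\mu=(1-\theta^2)^3/(32M)=\Omega(M^{-4})$.

### C.2 Choosing an option on a tree

The temporal order is the variables $y$, then the coins of the options, then the following binary actions.

Each option has a *pick* bit. A reward factor on this bit and the option's coin equals the prize if the option is picked and open, and $1$ otherwise.

For each $i$ and $b$, make the pick bits of the options that require $y_i=b$ the leaves of a binary tree. Each internal node has an action bit, constrained to equal the integer sum of its two inputs. Join the two trees of $y_i$ by one more such node. Its constraint also reads $y_i$, and requires the input from the ineligible side to be $0$. Finally, join these nodes over $i$ by another binary tree of sums. Every constraint is a reward factor equal to $1$ if satisfied and $1/4$ if violated.

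The factor graph is a tree with $O(M)$ binary variables and at most four arguments per factor.

We claim that the largest attainable product of reward factors is the best prize. It is attained by picking the best option, or none. For the converse, follow each picked option upward through satisfied constraints, where the output bit must again be $1$. These paths never merge, because a satisfied constraint has at most one input equal to $1$. At most one path reaches the root bit, and its option is eligible. Every other path ends at a violated constraint. Such a constraint ends at most two paths, whose prizes multiply to at most $4$, and its own factor is $1/4$. This proves the claim.

### C.3 The gap

At $\epsilon=0$, equation (9) gives $W(\emptyset)=C$ for a positive instance and $W(\emptyset)\le C-\mu/2$ for a negative one. The gap in $F_w$ is at least $\mu/4$.

Take $r=M^{\lceil6/\gamma\rceil}$ copies, run in parallel and joined into one tree by constant factors. By (P2), the gap becomes at least $r\mu/4=\Omega(nM^{-5})=\Omega(Mn^{1-\gamma})$. By (1), smoothing raises $F_w$ by at most $\epsilon n\log2\le n^{1-\gamma}$. So for large $M$, error $n^{1-\gamma}$ distinguishes the two cases. If the formula has no coins, there are three stages. ∎

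The instance is a factored MDP with horizon $n+1$, one binary action per step and time-dependent tables. Each variable is an entity that is written once and then copied, and rewards are paid at the end. Copying only extends variables into paths, so it creates no cycles.

## D Proof that the exponent is optimal

We use the following form of the PCP theorem (Dinur, 2007). There are a rational $c\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to formulas with $M=m\,\mathrm{polylog}(m)$ clauses, each on three distinct variables. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $cM$ output clauses.

The first stage consists of the at most $3M$ variables $y_i$, as actions. The second consists of $r=\lceil M^\beta\rceil$ independent state variables. Each is uniform over the $7M$ pairs of a clause and a satisfying assignment of that clause. Between each state variable and each $y_i$, put a reward factor equal to $c/14$ if the pair contradicts $y_i$, and $1$ otherwise.

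Bags containing all the state variables and one action give $S=2(7M)^r$. The input size is polynomial in $M$.

If $y$ satisfies the formula, summing out one state variable gives at least $1/7$. If $y$ violates at least $cM$ clauses, it gives at most $(1-c)/7+c/14=(1-c/2)/7$. Without smoothing, the gap in $F_w$ is therefore at least $cr/2$.

Set $\epsilon=cr/(12M)$. Smoothing adds at most $3\epsilon M=cr/4$, so error $\delta_0=c/10$ decides satisfiability. Since $\epsilon^{-1}\log S=\Theta(M\log M)$, the running time in the theorem would be $2^{o(m)}$. ∎

## E Proof that the Bethe objective fails on a tree

Let $x_1^{(1)},\dots,x_1^{(N)}$ be independent uniform signs, and let the single action $a$ be a sign. Put $x_2^{(i)}=ax_1^{(i)}$ and $\lambda R=\sum_ix_2^{(i)}$. The factor graph is a tree. Comparison with marginal inference gives

$$F_w\le\log2+N\log\cosh1.$$

Choose pseudo-marginals that follow the dynamics, make $a$ and each $x_1^{(i)}$ uniform, and have $\langle ax_1^{(i)}\rangle=\rho$. Let $I(\rho)$ be the mutual information of such a pair. The energy is $N\log2-N\rho$. The Bethe planning entropy is $N\log2$, and the Bethe marginal entropy is $(N+1)\log2-NI(\rho)$.

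After multiplication by $\lambda$, the VBP objective is minus the energy plus these two entropies with weights $1-\epsilon$ and $\epsilon$. It equals $N(\rho-\epsilon I(\rho))+\epsilon\log2$. At $\rho=\tanh(1/\epsilon)$ this is

$$N\epsilon\log\cosh(1/\epsilon)+\epsilon\log2.$$

Power means are strictly increasing in the exponent, so $\epsilon\log\cosh(1/\epsilon)>\log\cosh1$ for $\epsilon<1$. ∎
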